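# Finding a Relevant Direction for a Union of a Constant Number of Convex Sets over a Uniform Distribution

Claude

*Autonomous unpublished manuscript*

**Abstract**

Blum and Kannan showed that the first two moments of a convex subset of the $n$-dimensional ball reveal a direction relevant to it. We ask how many moments are needed for a union of $m$ convex sets. We prove that degree $O(m^2\log 2m)$ always suffices, whatever the dimension, the number of facets, and the volume, and that degree $2m$ can be necessary. The upper bound holds for every monotone Boolean combination of $m$ convex sets, and for the Gaussian distribution as well. For constant $m$ it gives a polynomial-time algorithm that finds a nearly relevant direction from positive examples alone. Monotonicity is exactly the right condition: for every $d$, the difference of two convex polyhedra can fill half of a ball and share all of its moments up to degree $d$.

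## 1 Introduction

A learner facing high-dimensional data needs some statistic that distinguishes the directions that matter from those that do not. Blum and Kannan [4] found one for the network that computes an AND of linear threshold units. When examples are uniform in a ball, either the mean or the second moments of the positive examples expose a relevant direction. The degree needed is two however many threshold units there are, because the argument uses only convexity.

We ask whether this survives one more layer. Suppose $m$ AND units, each reading any number of threshold units, feed an output gate. If the gate is an OR, the positive region is a union of $m$ convex sets. Can such a region imitate more and more moments of the ball as the dimension grows? On a line it cannot: a union of $m$ intervals has at most $2m$ endpoints, and a polynomial that changes sign at those points detects it. In high dimensions, however, even one convex set can have a boundary far too complicated for a polynomial of bounded degree to follow.

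We show that the degree needed is bounded independently of the dimension if and only if the output gate is monotone.

### 1.1 Previous theoretical work

Vempala [14] extended the method of [4] to recover the whole relevant subspace of a convex set under the Gaussian distribution. De, Nadimpalli and Servedio developed the loss of second moment into a notion of influence [7]. They used it to detect truncation by one convex set, or by a mixture of origin-symmetric convex sets [8]. In all of these settings there is a single center toward which the positive region can be contracted.

For more general concepts, the least degree of an informative moment governs the cost of moment-based searches for a relevant direction; see Vempala and Xiao [15] and Damian, Lee and Bruna [6]. The best general bounds we know on this degree come from Gaussian surface area, through the work of Klivans, O'Donnell and Servedio [11] (see also [12]). Take $m$ convex sets with $\ell$ facets each and $k$ relevant dimensions in all, and suppose both labels have probability at least $\epsilon$. Then surface area gives degree $O(m^2\min(\log \ell,\sqrt k)/\epsilon^2)$. This bound ignores the output gate, and Section 4 shows that no such bound can be free of both $\ell$ and $k$. In the other direction, unions of many intervals or rectangles are known to match many moments [9].

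### 1.2 Our results

For monotone gates we remove the dependence on $\ell$, $k$ and $\epsilon$ altogether: degree $O(m^2\log 2m)$ suffices (Theorem 5). The discrepancy is large enough to be estimated, which gives an algorithm (Theorem 4). Like the first stage of [4], it finds one direction and does not learn the whole concept. For every gate that is not monotone, no degree suffices (Theorem 12). For the OR gate our lower bound is $2m$ (Theorem 11), and we do not close the gap between this and the upper bound.

The idea of the upper bound is as follows. If all the sets contain a ball about a point $c$, then the vector field $x-c$ points out of the positive region. An isoperimetric inequality makes its flux large, and the divergence theorem identifies that flux with a moment. This is essentially Lemma 7 of [4].

In general there is no common ball. However, the argument of Bang's plank theorem gives a point $c$, not far from the origin, that is deep inside or far outside each set. We move the distribution to $c$ with a polynomial weight, so that the far sets are rarely seen.

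The difficulty is that a rarely seen part of the boundary can still carry a flux that grows with the dimension. We show that, for monotone gates, such a large flux can only have the favorable sign. This takes two geometric lemmas, one for a small positive region and one for a small negative region.

## 2 Notation, definitions, and preliminaries

Let $B_n$ be the unit ball. We write $\mathbf E$ for the average over $B_n$ and $\mathbf E_R$ for the average over a region $R$. The letter $C$ denotes absolute constants whose values may change from line to line.

A *gate* is a function $g:\{0,1\}^m\to\{0,1\}$. It is *monotone* if it is nondecreasing in all its inputs or nonincreasing in all its inputs. Given convex sets $K_1,\dots,K_m\subseteq\mathbf R^n$, put
$$U=\{x: g(1_{K_1}(x),\dots,1_{K_m}(x))=1\},\qquad P=U\cap B_n,\qquad r=\mathrm{vol}(P)/\mathrm{vol}(B_n).$$
We always assume $0<r<1$. Let $\mathbf V$ be a subspace, of dimension $k\le n$, such that membership in each $K_i$ depends only on the projection onto $\mathbf V$. For polyhedra one can take the span of the facet normals. We say $P$ *hides degree $d$* if $\mathbf E_P[f]=\mathbf E[f]$ for every polynomial $f$ of degree at most $d$.

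An *$m$-combination* is a set $U$ built from at most $m$ open convex sets by a nondecreasing gate with $g(0)=0$. Equivalently, it is a union of intersections of nonempty subfamilies of the $K_i$. Empty $K_i$ can be discarded, and the only $0$-combination is the empty set. A set is *star-shaped about $p$* if, along with each of its points $x$, it contains the segment $(p,x]$. An $m$-combination is star-shaped about any point common to the closures of its $K_i$.

We use two published results.

**Fact 1 (Carbery and Wright [5])** *Let $f$ be a nonzero polynomial of degree at most $d$. For $j\ge1$ and $\alpha>0$, under the uniform distribution on $B_n$,*
$$\|f\|_j\le (Cj)^d\|f\|_1,\qquad \|f\|_\infty\le(Cn)^d\|f\|_1,\qquad \mathbf{Pr}\big[|f|\le\alpha\|f\|_1\big]\le Cd\,\alpha^{1/d}.$$

**Fact 2 (Bakry and Émery [1], Bakry and Ledoux [2])** *Let $\rho$ be a probability measure with smooth positive density $h$ on a round sphere, and suppose $\mathrm{Ric}-\mathrm{Hess}\log h\ge\frac12$. Every Lipschitz function $f$, with mean $\bar f$, satisfies*
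$$\int|f-\bar f|\,d\rho\le C\int\|\nabla f\|\,d\rho .$$
*If $f$ is $1$-Lipschitz, then its variance is at most $2$, and $\|f-\bar f\|_{L^{2j}(\rho)}\le C_1\sqrt j$ for all $j\geq 1$. Here $C_1\ge1$ is an absolute constant.*

## 3 Finding one nearly relevant vector

Throughout this section the gate is monotone, and $d=O(m^2\log 2m)$ is the degree in Theorem 5 below. Let $f^*$ be the orthogonal projection of $1_P/r-1$ onto the polynomials of degree at most $d$ in $L^2(B_n)$. Expand its gradient in monomials:
$$\nabla f^*(x)=\sum_\beta v_\beta\,x^\beta,\qquad v_\beta\in\mathbf R^n.$$
The algorithm estimates the vectors $v_\beta$ from positive examples and returns the longest estimate, scaled to length one. Its analysis rests on the following corollary, proved in Section 3.2.

**Corollary 3** [Corollary to Theorem 5] *We have $\|f^*\|_2\ge C^{-d}(1-r)/(n+m)$. Also, if membership in $P$ depends only on the projection onto a subspace $\mathbf W$, then so does $f^*$.*

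Thus every $v_\beta$ lies in $\mathbf W$. Since $f^*$ has mean zero, $\|f^*-f^*(0)\|_2\ge\|f^*\|_2$. There are at most $(n+1)^d$ monomials, each bounded by $1$ on $B_n$. So if $r\le1-\epsilon$, some $v_\beta$ has length at least
$$\gamma=C^{-d}\epsilon\,(n+m)^{-1}(n+1)^{-d}.$$
Suppose each $v_\beta$ is estimated to within $\alpha\gamma/3$, where $0<\alpha<1$. Then the longest estimate has length at least $2\gamma/3$, and its component orthogonal to $\mathbf W$ has length at most $\alpha\gamma/3$. Section 3.1 shows how to obtain such estimates, and this gives:

**Theorem 4** *Let $P$ be a monotone combination of $m$ convex sets with $0<r\le1-\epsilon$. From uniform positive examples, in time $(nd)^{O(d)}\,\mathrm{poly}(\frac1\epsilon,\frac1\alpha,\log\frac1\delta)$, one can find a unit vector $v$ with the following property. With probability at least $1-\delta$, $v$ is within distance $\alpha$ of every subspace $\mathbf W$ that determines membership in $P$.*

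### 3.1 How to estimate the projection

The coefficients of $f^*$ solve a linear system. Its matrix is the known Gram matrix $\mathbf E[x^\beta x^{\beta'}]$, and its right side is $\mathbf E_P[x^\beta]-\mathbf E[x^\beta]$.

Apply Markov's inequality for derivatives on the cube inscribed in $B_n$. It shows that each coefficient of a polynomial $f$ of degree at most $d$ is at most $(d^2\sqrt n)^d\|f\|_\infty$. By Fact 1, the inverse of the Gram matrix therefore has norm $(nd)^{O(d)}$. So it is enough to estimate each $\mathbf E_P[x^\beta]$ to within $\alpha\epsilon\,(nd)^{-O(d)}$. By Hoeffding's inequality, sample averages do this within the stated time.

### 3.2 Why a bounded degree is enough

**Theorem 5** *There is an absolute constant $\kappa>0$ such that the following holds. If the gate is monotone, there is a polynomial $f$ on $\mathbf V$, of degree at most $Cm^2\log 2m$, with $\mathbf E|f|=1$ and*
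$$\mathbf E[(1_P-r)f]\ \ge\ \frac{\kappa\,\min(r,1-r)}{k+m}.$$
*The same holds for the standard Gaussian distribution, with $P=U$ and $r$ its Gaussian measure.*

We derive the corollary first, then give five lemmas, and then prove the theorem.

**Proof of Corollary 3.** For the polynomial $f$ of the theorem, $\mathbf E[f^*f]\ge\kappa(1-r)/(k+m)$, while $\|f\|_2\le C^d$ by Fact 1. This gives the first statement.

For the second, write $x=(y,z)$ with $y\in\mathbf W$. Given $y$, the vector $z$ is uniform in a ball of squared radius $1-\|y\|^2$. Hence conditional expectation given $y$ maps the polynomials of degree at most $d$ into themselves. Being self-adjoint, it commutes with the projection onto them. It fixes $1_P$, so it fixes $f^*$. ■

The first lemma finds the center. Its proof is Bang's maximization argument [3]; Kadets [10] gave an earlier extension of the plank theorem to convex sets.

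**Lemma 6** *Let $K_1,\dots,K_m$ be nonempty open convex sets, and let $L>0$. There is a point $c$ with $\|c\|\le4mL$ such that each $K_i$ is either* near, *meaning that it contains the open ball of radius $L$ about $c$, or* far, *meaning that $K_i\subseteq\{x:u_i\cdot(x-c)\ge L\}$ for some unit vector $u_i$.*

**Proof.** We may ignore sets equal to the whole space. Let $h_i$ be the support function of $K_i$, and put
$$f_i(x)=\max\Big(0,\ L+\max_{\|v\|=1}\big(v\cdot x-h_i(v)\big)\Big).$$
The inner maximum is attained, by upper semicontinuity, and $f_i$ is $1$-Lipschitz. Let $c$ maximize $F(x)=4L\sum_if_i(x)-\|x\|^2/2$. If $f_i(c)=0$, then $K_i$ is near.

For each remaining $i$, choose $v_i$ attaining the inner maximum at $c$, and let $\ell_i(x)=L+v_i\cdot x-h_i(v_i)$. The quadratic $Q=4L\sum\ell_i-\|x\|^2/2$ lies below $F$ and agrees with it at $c$. So $c$ maximizes $Q$, which means $c=4L\sum v_i$.

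The quadratic $Q-4L\ell_i$ also lies below $F$, and its maximum is $F(c)-4L\ell_i(c)+8L^2$. Hence $\ell_i(c)\ge2L$, and $K_i$ is far with $u_i=-v_i$. ■

**Lemma 7** *Let $K_1,\dots,K_m$ be nonempty open convex sets. There are sets $H_i\supseteq K_i$, each a closed halfspace or the whole space, such that $H=\bigcap H_i$ satisfies one of the following.*

1. *$H$ has measure zero.*
2. *$H$ is a cone with apex at a point $p\in\bigcap\overline{K_i}$, and $p\cdot x\ge\|p\|^2$ for all $x\in H$.*

**Proof.** Suppose $\bigcap K_i$ is empty. Separating $K_1\times\dots\times K_m$ from the diagonal gives vectors $a_i$, not all zero, with $\sum a_i=0$ and $\sum h_i(a_i)\le0$. Let $H_i=\{x:a_i\cdot x\le h_i(a_i)\}$. On $H$ all these inequalities must be equalities, so (1) holds.

Otherwise let $p$ be the point of $\bigcap\overline{K_i}$ closest to the origin. The normal cone of this intersection at $p$ is the sum of the individual normal cones [13, Corollary 23.8.1]. So $-p=\sum a_i$, where $K_i\subseteq H_i=\{x:a_i\cdot(x-p)\le0\}$. Adding these inequalities gives (2). ■

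We also need a simple form of the divergence theorem. Let $\Theta\ge0$ be Lipschitz and compactly supported on $\mathbf R^j$, with $j\geq 1$. In polar coordinates about $p$, the integral of $\mathrm{div}(\Theta\cdot(x-p))$ along a ray is the integral of $\frac{d}{dt}(t^j\Theta)$. Hence, if $S$ is star-shaped about $p$ and $H$ is a cone with apex $p$,
$$\int_S\mathrm{div}(\Theta\cdot(x-p))\ \ge\ 0\ \ge\ \int_{H\setminus S}\mathrm{div}(\Theta\cdot(x-p)).\tag{1}$$

The next two lemmas describe the positive and the negative region, respectively.

**Lemma 8** *Up to a null set, an $m$-combination is a disjoint union of at most $(m+1)!$ pieces $U_j$, where $U_j$ is star-shaped about a point $p_j$ and $p_j\cdot x\ge\|p_j\|^2$ on $U_j$.*

**Proof.** We use induction on $m$, the case $m=0$ being trivial. Apply Lemma 7. The set $U\cap H$ is either null or a piece of the required kind. Up to a null set, the complement of $H$ is the disjoint union of the open convex sets
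$$D_i=\mathrm{int}(H_1\cap\dots\cap H_{i-1})\setminus H_i .$$
Since $D_i$ misses $K_i$, the set $U\cap D_i$ is an $(m-1)$-combination of the sets $K_j\cap D_i$. The number of pieces is thus at most $1+m\cdot m!\le(m+1)!$. ■

**Lemma 9** *Let $U$ be an $m$-combination in a Euclidean space of any dimension. Let $\Theta\ge0$ be continuously differentiable, compactly supported, and a nonincreasing function of $\|x\|$. Then*
$$\int_{U^c}\mathrm{div}(\Theta x)\ \le\ \frac{m(m+1)}2\int_{U^c}\Theta .$$

**Proof.** If $m=0$ or the dimension is zero, the left side vanishes. Otherwise we use induction on $m$ and apply Lemma 7.

First, $H\setminus U$ contributes at most zero to the left side. This is clear in case (1) of that lemma. In case (2), write
$$\mathrm{div}(\Theta x)=\mathrm{div}(\Theta\cdot(x-p))+p\cdot\nabla\Theta.$$
The first term has nonpositive integral by inequality (1). The second is nonpositive on $H$, because $\nabla\Theta$ is a nonpositive multiple of $x$ and $p\cdot x\ge0$.

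Next write $x=(y,z)$, where $y$ is the component in the span of the normals of the $H_i$. This span has dimension at most $m$, so
$$\mathrm{div}(\Theta x)\le m\Theta+\mathrm{div}_z(\Theta z).$$
The complement of $H$ is a union of whole slices $y=\text{const}$. Each such slice misses some $K_i$, so it meets $U$ in an $(m-1)$-combination. On the slice, $\Theta$ is a nonincreasing function of $\|z\|$. By induction, these slices contribute at most $\big(m+\frac{(m-1)m}2\big)\int_{U^c}\Theta$. ■

The last lemma supplies the weight.

**Lemma 10** *Let $s\ge10$ and $N\ge2s$ be integers, and let $c\in\mathbf R^k\subseteq\mathbf R^N$ satisfy $\|c\|\le\sqrt s/10$. There are a unit vector $e\in\mathbf R^k$ parallel to $c$ and a number $\lambda$ such that*
$$h(x)=\big(1+(1+\lambda\,e\cdot x)^2\big)^s$$
*has the following properties. First, $\|\nabla\log h\|\le\sqrt s$. Second, the probability measure with density proportional to $h$ on the sphere of radius $\sqrt N$ in $\mathbf R^N$ has mean $c$ and satisfies the hypothesis of Fact 2.*

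**Proof:** See appendix. ■

**Proof of Theorem 5.** After complementing if necessary and changing null sets, we may assume that $U$ is an $m$-combination. We regard it as a subset of $\mathbf V=\mathbf R^k$. Put
$$t=\lceil C_0\log_2 2m\rceil,\qquad L=4C_1\sqrt t,\qquad s=\lceil(40mL)^2\rceil,\qquad N=n+2+2s .$$
Here $C_0$ is a large absolute constant, and no other constant in the estimates below depends on it. Rescale so that the ball has radius $\sqrt N$. Take $c$ from Lemma 6, and then take $e$ and $h$ from Lemma 10. Let $\rho$ denote the measure of Lemma 10, and also its projection to $\mathbf R^k$ and the density of that projection.

For $x\in\mathbf R^k$ define
$$w(x)=\frac{N-\|x\|^2}{N-k}.$$
The projection of a uniform example to $\mathbf R^k$ has density proportional to $w^{(n-k)/2}$. The density $\rho$ is proportional to $w^{(N-k)/2-1}h$. Both are zero outside the ball. Their ratio $q=\mathrm{const}\cdot w^sh$ is a polynomial of degree at most $4s$.

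On the sphere, $w$ is the average of the squares of the last $N-k$ coordinates. Together with Fact 2 and rotational symmetry about $e$, this gives
$$\int w^4d\rho\le C,\qquad \int w\,d\rho=\frac{N-\int(e\cdot x)^2d\rho}{N-1}\ge\frac12,\qquad \|\nabla_{\rm sphere}\,w\|\le2\sqrt{\frac w{N-k}}\le\sqrt{\frac{2w}s}.\tag{2}$$

Let $A$ be whichever of $U$ and $U^c$ has the smaller probability, $a=\min(r,1-r)$. Put $\sigma=1$ if $A=U$, and $\sigma=-1$ otherwise. Write $\mathbf E_A$ for the average over examples in $A$. Let $\Delta$ be the maximum of $|\mathbf E_A[f]-\mathbf E[f]|$ over polynomials $f$ on $\mathbf R^k$ of degree at most $6s$ with $\mathbf E|f|=1$. We must show $\Delta\ge\kappa/(k+m)$, so we may assume $\Delta\le\frac12$.

Let $\nu$ be the restriction of $\rho/a$ to $A$, so that $\int f\,d\nu=\mathbf E_A[qf]$. For every polynomial $f$ of degree at most $2s$ that is nonnegative on the ball,
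$$\tfrac12\int f\,d\rho\le\int f\,d\nu\le\tfrac32\int f\,d\rho.\tag{3}$$
In particular $\rho(A)\le\frac34$.

We now cut off the far sets. Let $M(x)$ be the maximum of $u_i\cdot(x-c)$ over the far sets. Let $\chi$ equal $1$ where $M\le L/2$, equal $0$ where $M\ge L$, and be linear in $M$ in between. If there are no far sets, let $\chi=1$. Put $\zeta=1-\chi$ and $\mathcal B=\{\zeta>0\}$. Then $\|\nabla\chi\|\le1_{\mathcal B}$ almost everywhere. Applying (3) and Fact 2 to $\sum_i(2u_i\cdot(x-c)/L)^{2t}$ gives
$$\nu(\mathcal B)\le2m\,4^{-t},\qquad\text{and so}\qquad s\,\nu(\mathcal B)^{1/2}\le Cm^{5/2}\,t\,2^{-t}.\tag{4}$$
As $C_0$ grows, the last bound tends to zero uniformly in $m$.

Let $b=\nabla\log h$, which is parallel to $e$. For a vector field $X$ on $\mathbf R^k$ define
$$\mathcal DX=\frac{\mathrm{div}(w\rho X)}{\rho}=w\,\mathrm{div}X-x\cdot X+w\,b\cdot X .$$
Our test function is $\psi=\mathcal D(x-c)$. We split it as $\psi=\mathcal D(\chi\cdot(x-c))+\mathcal D(\zeta\cdot(x-c))$ and bound the two parts separately.

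**Claim 1** *If $C_0$ is large enough, then $\sigma\int\mathcal D(\chi\cdot(x-c))\,d\nu\ge\kappa_1L$ for an absolute constant $\kappa_1>0$.*

**Proof of claim.** Where $\chi>0$ the far sets are absent, so there $U$ agrees with a combination $U'$ of the near sets. The gauge of a near set about $c$ is $(1/L)$-Lipschitz and positively homogeneous in $x-c$. If $U'$ is nonempty, then $U'=\{\phi<1\}$, where $\phi$ is a minimum of maxima of these gauges. So $\|\nabla\phi\|\le1/L$ and $(x-c)\cdot\nabla\phi=\phi$ almost everywhere.

Let $\theta_\eta$ equal $1$ where $\phi\le1$, equal $0$ where $\phi\ge1+\eta$, and be linear in $\phi$ in between. If $U'$ is empty, let $\theta_\eta=0$. If $\sigma=-1$, replace $\theta_\eta$ by $1-\theta_\eta$. In every case
$$-\sigma\,(x-c)\cdot\nabla\theta_\eta\ge L\|\nabla\theta_\eta\|,$$
and $\theta_\eta\to1_A$ almost everywhere on $\{\chi>0\}$ as $\eta\to0$. Integration by parts gives
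$$\sigma\int\theta_\eta\,\mathcal D(\chi\cdot(x-c))\,d\rho\ \ge\ L\int\chi w\|\nabla\theta_\eta\|\,d\rho .$$

Apply the first inequality of Fact 2 to $\chi w\theta_\eta$, using (2) for the gradient of $w$, and let $\eta\to0$. The limit function $\chi w1_A$ vanishes on a set of $\rho$-measure at least $\frac14$. Its mean absolute deviation is therefore at least a quarter of its mean. After dividing by $a$ we get
$$\frac1C\int\chi w\,d\nu\ \le\ \frac\sigma L\int\mathcal D(\chi\cdot(x-c))\,d\nu+\int\Big(w1_{\mathcal B}+\sqrt{2w/s}\Big)d\nu .$$
By (2) and (3), $\int\chi w\,d\nu\ge\frac14-C\nu(\mathcal B)^{1/2}$, and the last integral is at most $C(\nu(\mathcal B)^{1/2}+s^{-1/2})$. The claim follows from (4). ■

**Claim 2** $\ \sigma\int\mathcal D(\zeta\cdot(x-c))\,d\nu\ge-Cs\,\nu(\mathcal B)^{1/2}$.

**Proof of claim.** We will find a function $Z\ge0$ with $\|Z\|_{L^8(\nu)}\le C\sqrt s$ such that
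$$\sigma\int\mathcal D(\zeta\cdot(x-c))\,d\nu\ \ge\ -C\int_{\mathcal B}(1+w)(Z^2+s)\,d\nu.\tag{5}$$
Hölder's inequality with exponents $2,4,4$ then proves the claim.

*Case 1: $A=U$.* Take the pieces $U_j$ of Lemma 8. Let $Z(x)$ be the maximum of $|v\cdot x|$, where $v$ ranges over $e$ and the vectors $p_j/\|p_j\|$ with $p_j\ne0$. There are at most $(m+1)!+1\le2^s$ such $v$. By (3) and Fact 2, each has $\int(v\cdot x)^{2s}d\nu\le(Cs)^s$. Summing over $v$ gives $\|Z\|_{L^{2s}(\nu)}\le C\sqrt s$, which implies the bound in $L^8$.

By (1) with $\Theta=w\rho\zeta$, we have $\int_{U_j}\mathcal D(\zeta\cdot(x-p_j))\,d\nu\ge0$. What remains on $U_j$ is
$$\mathcal D(\zeta\cdot(p_j-c))=(w\nabla\zeta-\zeta x+w\zeta b)\cdot(p_j-c).$$
On $U_j$, Lemma 8 gives $\|p_j\|\le Z$ and $|x\cdot p_j|\le Z^2$. Also $\|b\|,\|c\|\le\sqrt s$ and $|x\cdot c|\le\sqrt s\,Z$. So the remainder is at most $C1_{\mathcal B}(1+w)(Z^2+s)$ in absolute value. Summing over the pieces gives (5).

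*Case 2: $A=U^c$.* Write $x=(y,z)$, where $y$ is the component in the span of $e$ and the vectors $u_i$. This span has dimension $j\le m+1$ and contains $c$ and $b$. The functions $\zeta$ and $h$ depend only on $y$. Let $Z=\|y\|$. By (3) and Fact 2, $\|Z\|_{L^8(\nu)}\le C(\sqrt j+\|c\|)\le C\sqrt s$.

Split $x-c$ as $(y-c)+z$. The first part gives
$$\mathcal D(\zeta\cdot(y-c))=jw\zeta+(w\nabla\zeta-\zeta y+w\zeta b)\cdot(y-c),$$
which is at most $C1_{\mathcal B}(1+w)(Z^2+s)$ in absolute value. For the second part, fix $y$. Then $\Theta=w\rho\zeta$ is a constant times $(N-\|y\|^2-\|z\|^2)_+^{(N-k)/2}$. So Lemma 9 applies on each slice, and
$$\int\mathcal D(\zeta z)\,d\nu\le m^2\int\zeta w\,d\nu\le s\int_{\mathcal B}w\,d\nu .$$
Since $\sigma=-1$, these two bounds give (5). ■

For large $C_0$, the two claims and (4) give $\sigma\int\psi\,d\nu\ge\kappa_1L/2$. On the other hand,
$$\psi=kw-\|x-c\|^2-c\cdot(x-c)+w\,b\cdot(x-c).$$
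Since $hb=\nabla h$, the product $q\psi$ is a polynomial, of degree at most $4s+2$. It has $\mathbf E[q\psi]=\int\psi\,d\rho=0$, because $\rho\psi$ is the divergence of a compactly supported field. By (2) and Fact 2, $\mathbf E|q\psi|\le C(k+\sqrt s)$. Finally $\mathbf E_A[q\psi]=\int\psi\,d\nu$. Therefore
$$\Delta\ \ge\ \frac{\kappa_1L}{C(k+mL)}\ \ge\ \frac{\kappa}{k+m},$$
which proves the theorem for the ball.

For the Gaussian distribution, keep the sets in $\mathbf R^k$ fixed, use the ball of radius $\sqrt n$, and let $n\to\infty$. The projected densities converge to the Gaussian density and are eventually bounded by a fixed multiple of $e^{-\|x\|^2/4}$. The polynomials just obtained have $L^1$ norm one and lie in a fixed finite-dimensional space. So a subsequence converges, and its limit has the required properties. ■

## 4 When moments fail

We first show that the degree must grow with $m$. The construction thickens the classical Gaussian quadrature rule.

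**Theorem 11** *For all $m$ and $n$, some union of $m$ parallel slabs with $0<r<1$ hides degree $2m-1$.*

**Proof.** Let $F$ be the distribution function of $x_1$. Gaussian quadrature gives distinct nodes $t_i\in(-1,1)$ and weights $a_i>0$ with $\sum_{i=1}^m a_it_i^j=\mathbf E[x_1^j]$ for $0\le j<2m$. Consider the $2m$ equations
$$\sum_i a_i\int_0^1\big(F^{-1}(F(t_i)+\epsilon a_iu)\big)^j\,du=\mathbf E[x_1^j].$$
They hold at $\epsilon=0$. There the Jacobian in $(a,t)$ is a confluent Vandermonde matrix with rescaled columns, so it is nonsingular. Hence the equations have a nearby solution for small $\epsilon>0$.

The corresponding disjoint slabs $F(t_i)\le F(x_1)\le F(t_i)+\epsilon a_i$ have total probability $\epsilon$ and the correct moments of $x_1$. For any polynomial $f$, the conditional expectation $\mathbf E[f\mid x_1]$ is a polynomial of no larger degree. So all the other moments are correct too. ■

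The next theorem shows that a single negation destroys Theorem 5, even for balanced concepts.

**Theorem 12** *Fix $d$ and $r\in(0,1)$. For all large $n$ there are convex polyhedra $K,K'\subseteq\mathbf R^n$ such that $(K\setminus K')\cap B_n$ fills a fraction $r$ of the ball and hides degree $d$. Consequently, a gate can hide arbitrarily large degrees if and only if it is not monotone.*

**Proof.** We use sets that are invariant under permutations and sign changes of the coordinates. Let $G$ be a standard normal variable and $M_j=\mathbf E[G^{2j}]$. Define the convex polynomials
$$\xi_1=n(\|x\|^2-1),\qquad \xi_j=\sqrt n\Big(n^{j-1}\sum_ix_i^{2j}-M_j\Big)\quad(j\ge2),$$
and let $\xi=(\xi_1,\dots,\xi_d)$. Let $\mathcal Q$ be the space of polynomials of degree at most $d$ on $\mathbf R^d$, with any inner product. Averaging a polynomial of degree at most $d$ in $x$ over the symmetries gives $f(\xi)$ for some $f\in\mathcal Q$. So it is enough to find an invariant $P$ such that $1_P-r$ is orthogonal to every such $f(\xi)$.

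We first find the limiting law as $n\to\infty$. A uniform point of $B_n$ is a normalized Gaussian vector times an independent radius $R$, where $R^n$ is uniform on $[0,1]$. Thus $-\xi_1/2$ tends to an exponential variable. By the central limit theorem and the delta method, any finitely many $\xi_j$ with $j\ge2$ tend to a centered Gaussian vector independent of it. This vector has the covariances of
$$\phi_j=G^{2j}-M_j-jM_j(G^2-1).$$
The $\phi_j$ have distinct degrees, so the limit $\xi^\infty$ of $\xi$ has a density.

For fixed $j$ and $D\to\infty$, we have $\mathbf E[\phi_j\phi_D]=O(D^jM_D)$. Also $\mathbf E[\phi_D^2]\ge(2^D-O(D^2))M_D^2$, since $M_{2D}\ge2^DM_D^2$. So the correlation of $\phi_j$ with $\phi_D$ tends to zero. Let $D$ grow slowly enough with $n$, and put $\eta=\xi_D/\|\phi_D\|_2$. Then $\eta$ is convex and invariant, and $(\xi,\eta)$ tends in law to $(\xi^\infty,G)$ with $G$ independent of $\xi^\infty$. The variables $\xi_1,\dots,\xi_d$ are tight and have bounded degree, so by Fact 1 each of their moments is bounded in $n$.

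Now we build the sets. Let $\Phi$ be the normal distribution function, and choose $\tau>0$ with $\Phi(\tau)-\Phi(-\tau)=r$. Let $\Lambda(y)=\sum_{j\le d}e^{y_j}$. Let $\beta\ge0$ be smooth and compactly supported, with $\mathbf E[\beta(\xi^\infty)]>0$. There is a closed ball $\mathcal Q_0$ about zero in $\mathcal Q$ such that, for $f\in\mathcal Q_0$, the function $\Lambda+\beta f$ is convex and nondecreasing in each coordinate. So for $\epsilon>0$ the sets
$$K=\{\eta+\epsilon\Lambda(\xi)\le\tau\},\qquad K'_f=\{\eta+\epsilon(\Lambda+\beta f)(\xi)\le-\tau\}$$
are convex and invariant. For small $\epsilon$ we have $K'_f\subseteq K$. Define $T_n:\mathcal Q_0\to\mathcal Q$ by
$$\langle T_nf,f'\rangle=\mathbf E\big[(1_{K\setminus K'_f}-r)\,f'(\xi)\big].$$
We want a zero of $T_n$.

Let $T$ be the same map for the limiting law. By the continuous mapping theorem and the moment bounds, $T_nf_n\to Tf$ whenever $f_n\to f$. So $T_n\to T$ uniformly. In the limit, the probability of $K\setminus K'_f$ given $\xi^\infty$ is
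$$\Phi(\tau-\epsilon\Lambda)-\Phi(-\tau-\epsilon\Lambda-\epsilon\beta f)=r+\epsilon\,\Phi'(\tau)\,\beta f+O(\epsilon^2(1+\Lambda^2)).$$
The first-order terms in $\Lambda$ cancel; this is where the negation is used. It follows that
$$\langle Tf,f\rangle=\epsilon\,\Phi'(\tau)\,\mathbf E[(\beta f^2)(\xi^\infty)]+O(\epsilon^2).$$
Fix $\epsilon$ small enough that this is positive on the boundary of $\mathcal Q_0$. For all large $n$ the same is true of $\langle T_nf,f\rangle$. For all large $n$ and every $f\in\mathcal Q_0$, moreover, each of the two defining inequalities holds strictly at some point.

Finally we pass to polyhedra. Replace each of the two defining convex functions by the maximum of its tangent planes at the points of a finite invariant subset of $B_n$. The new functions lie below the old ones and depend continuously on $f$. They converge to the old ones uniformly on $B_n\times\mathcal Q_0$ as the subset becomes dense. A convex function that somewhere falls below a level equals that level only on a null set. Hence the modified map $\tilde T_n$ is continuous and can be made uniformly close to $T_n$. Then $\langle\tilde T_nf,f\rangle>0$ on the boundary of $\mathcal Q_0$, and Brouwer's theorem gives a zero of $\tilde T_n$. This proves the first statement.

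If $g$ is not monotone, there are inputs $0\le a\le b$ with $g(0)=g(b)\ne g(a)$. Let $K_i=K$ when $a_i=1$, let $K_i=K\cap K'$ when $a_i<b_i$, and let the other $K_i$ be empty. The resulting concept is $K\setminus K'$ or its complement, so it hides degree $d$. If $g$ is monotone, Theorem 5 bounds the degree it can hide. ■

## Appendix

**Proof of Lemma 10.** Let $0\le\lambda\le\lambda_0=1/(4\sqrt s)$. Write $x_1=e\cdot x$, $z=1+\lambda x_1$, and $\varphi(x_1)=\log h=s\log(1+z^2)$. Then $|\varphi'|\le s\lambda\le\sqrt s/4$ and $\varphi''\le2s\lambda^2\le\frac18$.

On the sphere of radius $\sqrt N$, the Hessian of $x_1$ is $-x_1/N$ times the metric. Therefore
$$\mathrm{Hess}\log h\le\frac18+\frac{\sqrt s}{4\sqrt N}<0.31 .$$
Since $\mathrm{Ric}=(N-2)/N\ge0.9$, the hypothesis of Fact 2 holds.

By symmetry the mean is $\mu(\lambda)e$, where $\mu$ is continuous and $\mu(0)=0$. The density of $x_1$ is proportional to $(1-x_1^2/N)^{(N-3)/2}h$. Also $1-\lambda^2x_1^2\le2z/(1+z^2)\le1$. Integration by parts thus gives
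$$\frac{N-1}N\,\mu=\int\Big(1-\frac{x_1^2}N\Big)\varphi'\,d\rho\ \ge\ s\lambda\Big(1-\big(\lambda^2+\tfrac1N\big)\int x_1^2\,d\rho\Big)\ \ge\ s\lambda\Big(1-\frac{\mu^2+2}s\Big).$$
If $|\mu(\lambda_0)|\le\sqrt s/10$, the right side at $\lambda_0$ is at least $\sqrt s/8$, which is a contradiction. So $|\mu(\lambda)|=\|c\|$ for some $\lambda\le\lambda_0$. Choosing $e$ parallel to $c$ with the appropriate sign makes the mean equal to $c$. ■
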